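# Bounded abstraction of card games with arbitrarily large hands

Claude

*Autonomous unpublished manuscript*

The lossless abstraction algorithm of Gilpin and Sandholm examines a signal tree whose size is exponential in the number of cards dealt. We show that once a small error is allowed, the number of cards stops mattering, provided that a constant fraction of a uniformly shuffled deck stays undealt. Fix that fraction, the numbers of players, rounds and showdown outcomes, and $\epsilon>0$. Then there is an information filter with a *bounded* number of buckets, however large the deck, the hands and the board. Under all betting rules with payoffs in $[0,1]$, every equilibrium of the filtered game is an *ex ante* $\epsilon$-equilibrium of the original game. Given an oracle for the outcome, a randomized algorithm finds the filter in time polynomial in the size $N$ of the deck. For fixed betting rules this yields a polynomial-time approximation scheme for Nash equilibrium in multi-player general-sum games. The number of buckets and the exponent come from a compactness argument and are not explicit. The assumption on undealt cards cannot be dropped: when three players share the whole deck, a fixed game can require order $\sqrt N$ buckets for a fixed $\epsilon$.

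Key Words and Phrases: Automated abstraction, card games, equilibrium finding, information filters, regularity lemmas

## 1. INTRODUCTION

When agents act on private information, the number of situations they must distinguish is often the main obstacle to computing an equilibrium. The usual remedy is abstraction. One groups private signals into buckets, solves the smaller game, and plays its solution in the original game.

Gilpin and Sandholm [2007] formalized this for games in which public and private signals are drawn without replacement from a common deck. They described abstractions as *information filters*, and their algorithm *GameShrink* constructs a filter from the signal tree alone. With $N$ cards of which $S$ are dealt, that tree has roughly $N^S$ nodes. Nothing promises that the resulting abstraction is small, and the lossy version of the algorithm is evaluated only after the fact. This leaves a basic question: how many buckets does a card game need, and can they be found without enumerating the hands?

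The difficulty is a regress. A player's bucket must describe her beliefs about the buckets of her opponents, and theirs must describe their beliefs about hers. For arbitrary correlated signals the regress does not end. Gensbittel et al. [2022], answering a question of Mertens, showed that no finite family of information structures approximates all others. Hands of bounded size from a large deck are nearly independent, which makes regularity lemmas the natural tool. Large hands are different. If each hand is a constant fraction of the deck, one hand excludes all but an exponentially small fraction of the possibilities for another.

### 1.1 Our approach

We show that the regress ends for hands of every size, as long as part of the deck stays undealt. Call a filter *$\epsilon$-lossless* if, under all betting rules, it adds at most $\epsilon$ to the error of any approximate equilibrium. Section 2 gives the definitions.

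**Theorem 5.1** *Fix the number $n$ of players, the number $r$ of rounds, a finite outcome set $\Omega$, and $\delta,\epsilon>0$. There is a number $M$ such that every deal structure with these parameters that leaves at least $\delta N$ of its $N$ cards undealt has an $\epsilon$-lossless filter with at most $M$ buckets. With probability at least $0.9$, a randomized algorithm with oracle access to the outcome finds such a filter in time polynomial in $N$. The filter can be evaluated in polynomial time.*

**Theorem 6.1** *There are $\epsilon_0,c>0$ and fixed three-player betting rules with the following property. For every $N$ divisible by six, there is a one-round deal structure with no undealt cards in which every $\epsilon_0$-lossless filter has at least $c\sqrt N$ buckets.*

The proof of Theorem 5.1 passes to a limit of large decks. There, the dependence between the players is carried by the public cards and by polynomial *counts*, which generalize the point count of bridge (Section 3). The counts are generated by the locations of individual cards and by Gaussian variables. Finite Gaussian families can be chosen so that they close the regress exactly. The undealt cards make these families nondegenerate, so they can be rounded to finitely many values (Section 4). We use only quantities computable in polynomial time, and this gives the algorithm (Section 5).

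### 1.2 Applications

For fixed betting rules, Theorem 5.1 gives a randomized polynomial-time approximation scheme for Nash equilibrium with any fixed number of players (Corollary 5.2). When a constant fraction of the deck is dealt and a constant fraction is not, its running time is polylogarithmic in the size of the signal tree.

The theorem also answers Mertens's question positively for card games. Fix $\Omega$ and $\delta$, and consider the two-player, one-round information structures that arise from such deals. Each has, in every zero-sum game, a value within $\epsilon$ of that of a structure with $M$ signals per player. Those structures form a compact set. Hence the family is totally bounded in the value-based distance of Gensbittel et al.

## 2. GAMES DEALT FROM A DECK

*Definition 2.1.* A *deal structure* has $n$ players, $r$ rounds and a deck of $N$ cards. In round $t$, a public *pile* of $\kappa^t$ cards is shown to everyone, and a private pile of $\gamma^t$ cards is shown to each player. The piles are uniformly random disjoint sets, and the cards never dealt form the *stock*. An arbitrary *outcome function* $\omega$ maps each complete deal to a finite set $\Omega$.

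We write $B_t$ for the public piles of rounds $1,\dots,t$. The *view* $V_{i,t}$ consists of $B_t$ and player $i$'s private piles from those rounds.

*Definition 2.2.* *Betting rules* are a finite extensive form with perfect recall whose information sets are divided into $r$ successive rounds. The order of play, the legal moves and the observation of moves do not depend on the cards. A player moving in round $t$ also sees her view. Payoffs lie in $[0,1]$ and depend on the terminal history and on $\omega$.

In poker, $\omega$ is the ranking of the hands at showdown. In general it can be the table of payoffs. Thus the model includes every game with ordered signals in which cards are drawn uniformly and payoffs ignore the order of the cards within a pile. We need neither an ordering of hands nor observable moves.

### 2.1 Information filters

A *filter* is a sequence $F=(F^1,\dots,F^r)$, where $F^t$ maps a round-$t$ view to a *bucket* and the value of $F^t$ determines that of $F^{t-1}$. All players use the same filter. Its number of buckets is the number of values of $F^r$. In the *filtered game*, player $i$ sees $A_{i,t}=F^t(V_{i,t})$ in place of $V_{i,t}$. This game has perfect recall, and its strategies are also strategies of the original game.

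A profile is an *$\epsilon$-equilibrium* if no player can raise her *ex ante* expected payoff by more than $\epsilon$. A filter is *$\epsilon$-lossless* if, for all betting rules and all $\epsilon'\ge0$, every $\epsilon'$-equilibrium of the filtered game is an $(\epsilon+\epsilon')$-equilibrium of the original game.

### 2.2 A test for losslessness

Write $\mathcal L(\cdot\mid\cdot)$ for a conditional law. Two random laws are *$\eta$-close* if their expected total variation distance is at most $\eta$. We use three standard facts.

- **(T1)** If $\mathcal G\subseteq\mathcal G'$ and $\mathcal L(\xi\mid\mathcal G')$ is $\eta$-close to a $\mathcal G$-measurable law, then so is $\mathcal L(\xi\mid\mathcal G)$. The two conditional laws are then $2\eta$-close.
- **(T2)** If variables are generated in turn from approximations to their conditional laws, the error in the joint law is at most the sum of the expected errors.
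- **(T3)** If two laws of $(\xi,\zeta)$ are at distance $\eta$, their conditional laws of $\xi$ given $\zeta$ are $2\eta$-close.

Let $A=(\omega,A_{1,r},\dots,A_{n,r})$. Let $e_{i,t}$ be the expected distance between $\mathcal L(A\mid V_{i,t})$ and $\mathcal L(A\mid A_{i,t})$. The *defect* of $F$ is $\operatorname{def}(F)=\sum_{i,t}e_{i,t}$.

**Proposition 2.3.** *Every filter $F$ is $2\operatorname{def}(F)$-lossless.*

PROOF. Fix filtered strategies for the opponents of player $i$, and any deviation for $i$ in the original game. Her expected payoff is the expectation of a $[0,1]$-valued function of $(A,V_{i,r})$.

In the filtered game she can imitate the deviation by inventing views. In round $t$ she samples from $\mathcal L(V_{i,t}\mid C)$, where $C=(V_{i,t-1},A_{i,t})$, using her previously invented view. By Kuhn's theorem [Kuhn 1953], this is equivalent to a behavior strategy.

Given $A$, the true views are generated by $\mathcal L(V_{i,t}\mid C,A)$. The expected distance between these two laws equals the expected distance between $\mathcal L(A\mid V_{i,t})$ and $\mathcal L(A\mid C)$. Indeed, both equal the distance from the law of $(C,A,V_{i,t})$ to its version in which $A$ and $V_{i,t}$ are independent given $C$. By (T1) this is at most $2e_{i,t}$. By (T2), imitation loses at most $2\sum_te_{i,t}$. □

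## 3. POLYNOMIALS ON A SHUFFLED DECK

In this section a set $R$ of $m$ cards is split uniformly at random into a bounded number of piles of prescribed sizes. Degrees, orders and numbers of factors are fixed while $m\to\infty$.

A *tensor* of order $d$ is a real function on $R^d$ that vanishes whenever two arguments coincide. Its arguments are its *slots*, and $\|T\|$ is its Euclidean norm. Its *line sum* $\partial_kT$ is obtained by summing over slot $k$. A *flattening* is the matrix obtained by dividing the slots into two nonempty groups. We call $T$

- *harmonic* if all its line sums vanish;
- *balanced* if $T$ and all its iterated line sums have norm $O(1)$;
- *$\eta$-flat* if its entries and the operator norms of its flattenings are at most $\eta$ in absolute value.

The orthogonal projection onto harmonic tensors is written $T\mapsto T^\circ$.

For a pile $a$, put $p_a=|a|/m$ and $\xi_a=1_a-p_a$. The *counts* of $T$ are
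$$T[a_1,\dots,a_d]=\sum_{c\in R^d}T(c)\prod_k\xi_{a_k}(c_k).$$
For harmonic $T$, we may replace $\xi_a$ by $1_a$.

**Lemma 3.1.** *For $m>2d$, $\ \|T-T^\circ\|^2\le\sum_k\|\partial_kT\|^2/(m-2d+2)$.*

PROOF. Let $L=\sum_k\partial_k^*\partial_k$, whose kernel is the space of harmonic tensors. We have $\partial_k\partial_k^*=(m-d+1)I$. For $k\ne l$, sum first over slots $k$ and $l$ and subtract the terms in which they coincide. This gives
$$\langle\partial_k^*\partial_kT,\partial_l^*\partial_lT\rangle\ge\|\partial_k\partial_lT\|^2-\|\partial_kT\|\,\|\partial_lT\|.$$
Hence $\|LT\|^2\ge(m-2d+2)\langle T,LT\rangle$. Every nonzero eigenvalue of $L$ is therefore at least $m-2d+2$. □

A *diagram* $\tau$ on a list of tensors is a partition of all their slots into blocks. Its value $h(\tau)$ is the sum of the product of the tensors over all assignments of cards to blocks. Different blocks may receive the same card.

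**Lemma 3.2.** *Diagrams on balanced tensors have value $O(1)$. Suppose the tensors are harmonic and bounded, and one of them, $T$, is $\eta$-flat of positive order. Then $h(\tau)=O(\eta)$, unless there is another tensor $S$ such that every block meeting $T$ consists of one slot of $T$ and one slot of $S$.*

PROOF. A block with two slots of one tensor makes the value zero. Singleton blocks produce line sums. So we may assume that every block meets at least two tensors.

Choose two tensors $T,S$. Let $x$ index the blocks that meet these two only, and $y$ the other blocks that meet both. Let $z$ index the blocks that meet $T$ but not $S$, and $w$ those that meet $S$ but not $T$. Replace the pair by
$$U(y,z,w)=\sum_xT(x,y,z)S(x,y,w).$$
Every remaining block still meets two factors, and $\|U\|\le\|T\|\|S\|$. By induction, $|h(\tau)|$ is at most the product of the norms.

For the second statement, choose $S$ sharing a block with $T$. Then $\|U\|\le\max_y\|T(\cdot,y,\cdot)\|_{\rm op}\|S\|$. Unless both $y$ and $z$ are empty, the matrix $T(\cdot,y,\cdot)$ is a single entry or a submatrix of a flattening. Its norm is then at most $\eta$. □

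Let $\Sigma(a,b)=p_a1_{a=b}-p_ap_b$.

**Lemma 3.3.** *For balanced tensors,*
$$\mathbb E\prod_jT_j[\mathbf a_j]=\sum_\tau h(\tau)\prod_{\beta\in\tau}\operatorname{cum}(\beta)+O(1/m),\tag{1}$$
*where $\operatorname{cum}(\beta)$ is the joint cumulant, at one random card, of the functions $\xi_a$ attached to the slots in $\beta$. In particular,*
$$\mathbb E\,T[\mathbf a]S[\mathbf b]=\sum_\pi\langle T,S^\pi\rangle\prod_k\Sigma(a_k,b_{\pi(k)})+O(1/m).\tag{2}$$
*Here $\pi$ ranges over bijections between the slots of $T$ and of $S$, and $S^\pi$ is $S$ rearranged by $\pi$.*

PROOF. Expand the product. The expectation $w(\sigma)$ of a product of $\xi$'s depends only on the partition $\sigma$ that records which cards coincide. Möbius inversion on partitions gives
$$\mathbb E\prod_jT_j[\mathbf a_j]=\sum_\tau h(\tau)\sum_{\sigma\le\tau}\mu(\sigma,\tau)w(\sigma).$$
Sampling with replacement changes $w(\sigma)$ by $O(1/m)$ and makes it multiplicative over blocks. The inner sum is then the product of the cumulants. Singleton blocks have cumulant zero, which gives (2). □

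Thus every fixed moment norm of a harmonic count is $O(\|T\|)$. If the count involves a pile of density $p$, its second moment is $O(p+1/m)\|T\|^2$.

A *polynomial in a set $\Lambda$ of piles* is a polynomial in the indicators $1[c\in a]$ with $a\in\Lambda$.

**Lemma 3.4.** *Suppose that each pile in $\Lambda$, and the complement of their union, has density bounded below. Every polynomial of degree at most $d_0$ in $\Lambda$ can be written as*
$$q=\sum_{d\le d_0}\ \sum_{\mathbf a\in\Lambda^d}T_{\mathbf a}[\mathbf a],$$
*where the $T_{\mathbf a}$ are harmonic and the family is invariant under simultaneous permutation of slots and piles. For large $m$, $\|q\|_2^2$ and $\sum\|T_{\mathbf a}\|^2$ agree up to constant factors.*

*For harmonic $T,S$, the polynomial $T[\mathbf a]S[\mathbf b]-(T\otimes S)^\circ[\mathbf a,\mathbf b]$ has degree less than the sum of their orders.*

PROOF. Monomials with a repeated card reduce to lower degree. Write the remaining top-degree part using tensors. Each $T-T^\circ$ is a sum of tensors $\partial_k^*U$. These contribute only lower-degree terms, because pile sizes are fixed. Induction and symmetrization give the representation and the last statement.

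By (2),
$$\|q\|_2^2=\sum_dd!\,\langle\mathbf T_d,\Sigma^{\otimes d}\mathbf T_d\rangle+O(1/m)\sum\|T_{\mathbf a}\|^2,$$
where $\mathbf T_d=(T_{\mathbf a})_{\mathbf a\in\Lambda^d}$. On $\Lambda$ we have $\Sigma\succeq(1-\sum_ap_a)\operatorname{diag}(p_a)$, which is uniformly positive definite. □

Next we describe the effect of revealing a pile $b$, where $|R\setminus b|\ge\delta m$. For a set $J$ of slots, form $T_J$ by contracting the other slots of $T$ with $1_b$ and restricting to $R\setminus b$. Its projection and its counts are taken on the deck $R\setminus b$.

**Lemma 3.5.** *If $T$ is harmonic, then $\mathbb E\|T_J\|^2=O(\|T\|^2)$. If $T$ is also bounded and $o(1)$-flat, then $T_J^\circ$ is $o(1)$-flat in probability for $J\ne\emptyset$. In that case, up to $o(1)$ in probability, the counts of $T$ and the counts of the tensors $T_J^\circ$ are bounded linear combinations of one another.*

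PROOF. The restriction to $R\setminus b$ only decreases the norms in question, so omit it at first. Apply Möbius inversion to the contracted slots, as in Lemma 3.3. Then $\mathbb E\|T_J\|^2$ is a bounded combination of diagram values, which gives the first statement.

For a flattening $G$ of $T_J$, the quantity $\mathbb E\operatorname{tr}(GG^\top)^2$ is a bounded combination of diagrams on four copies of $T$. Each copy shares blocks with two others. Similarly, $\mathbb E\sum_cT_J(c)^4$ involves only diagrams with a block of size four. Both quantities are $o(1)$ by Lemma 3.2, so $T_J$ is $o(1)$-flat in probability.

On $R\setminus b$ we have $\partial_kT_J=-T_{J\setminus k}$. Hence $T_J-T_J^\circ$ is balanced in probability, and its norm is $o(1)$ by Lemma 3.1. By (2), applied given $b$, its counts are $o(1)$.

Finally, center a pile $a\ne b$ on $R\setminus b$. Then $1_a=\xi_a+p_a(1_R-1_b)$, and contraction of $T$ with $1_R$ gives zero. Multilinearity gives both families of linear combinations. □

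Write $f^{\le d}$ for the projection of $f$ onto polynomials of degree at most $d$.

**Lemma 3.6.** *Let $W=(W_a)$ be uniformly random disjoint subsets of $R$ with sizes $w_a$. Given $W$, let the $P_a\subseteq W_a$ be independent uniform subsets with sizes $k_a\le w_a-2$. If $f$ is a function of $(P_a)$ with $|f|\le1$, then for every $d\ge0$,*
$$\|\mathbb E[f\mid W]\|_2^2\le\|f^{\le d}\|_2^2+\frac{C}{d+1}\sum_a\frac{k_a}{w_a-k_a},$$
*where $C$ is an absolute constant.*

PROOF. Let $\beta$ be the last sum. The average $\Phi(W)=\mathbb E[f\mid W]$ makes sense for any sizes $|W_a|\ge k_a$. For $c\in W_a$,
$$\Phi(W\setminus c)-\Phi(W)=-\frac{\operatorname{Cov}(f,1[c\in P_a]\mid W)}{1-k_a/w_a}.$$
The covariance matrix of these indicators has norm at most $2(k_a/w_a)(1-k_a/w_a)$. Bessel's inequality gives $\sum_c(\Phi(W\setminus c)-\Phi(W))^2\le2\beta$. After one card has been removed, the same bound holds with $4\beta$.

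If $\tau$ transposes $c$ and $c'$, then $W$ and $\tau W$ agree once both cards are removed. Therefore
$$\sum_\tau\|\Phi-\Phi\circ\tau\|_2^2=O(m\beta).$$

We use two facts about the symmetric group. The sum of all transpositions acts on the irreducible representation of shape $\lambda$ as the sum of the contents of $\lambda$ [Diaconis and Shahshahani 1981]. This sum is at most $m(\lambda_1-1)/2$. Also, the polynomials of degree at most $d$ are exactly the components with $\lambda_1\ge m-d$ [Ellis et al. 2011].

It follows that the left side above is at least $m(d+1)\|\Phi-\Phi^{\le d}\|_2^2$. Averaging commutes with permutations of the cards, so $\Phi^{\le d}=\mathbb E[f^{\le d}\mid W]$. □

## 4. BOUNDED EQUILIBRIUM-PRESERVING ABSTRACTIONS

A *seed* is an infinite string of fair bits, independent of the deal. For a set $V$ of piles, a *$V$-program* is an algorithm with a declared polynomial time bound in $N$ and a declared constant bound on the norm of its output. It reads the pile sizes, the seed and the piles in $V$. It may query $\omega$ on any deal, and it outputs a rational number or tensor.

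A *filter program* consists of $r$ programs with declared finite ranges, the $t$th of which reads a round-$t$ view. Once the seed is fixed, the first $t$ outputs define $F^t$. There are countably many filter programs.

**Theorem 4.1.** *Fix $n,r,\Omega$ and $\delta,\epsilon>0$. There is a finite list of filter programs with the following property. For every deal structure with these parameters and a stock of at least $\delta N$ cards, some program in the list has expected defect at most $\epsilon$.*

The proof occupies the rest of this section. Suppose the theorem is false. Enumerate the filter programs, and choose a $k$th deal structure on which the first $k$ all fail. Then $N\to\infty$, since the identity filter on decks of bounded size is a filter program with defect zero. We will construct one program that succeeds on infinitely many of these structures, which is a contradiction.

### 4.1 A limit of large decks

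Pass to a subsequence along which all pile densities converge, as do all finite joint laws of scalar programs. These laws define a limit probability space. A pile is *large* if its limiting density is positive, and *small* otherwise.

Consider sequences of random scalars or tensors, one for each deal structure, with the distance $\limsup\mathbb E\min(1,\|\phi-\psi\|)$. A *$V$-feature* is such a sequence that depends only on the seed and $V$ and lies in the closure of the $V$-programs. We identify features at distance zero. A diagonal argument shows that the $V$-features form a complete space.

Each scalar feature defines a variable on the limit space. Let $\mathcal F(V)$ be the $\sigma$-algebra generated by the $V$-features. Continuous functions of finitely many generators are dense in probability. Hence every $\mathcal F(V)$-measurable variable is the limit of a $V$-feature, and we use one symbol for both. We will repeatedly use the following fact.

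- **(F)** If a scalar feature $\phi$ has bounded second moments, then $\mathbb E[\phi\mid\text{seed},V]$ is a $V$-feature whose limit is $\mathbb E[\phi\mid\mathcal F(V)]$.

For a program $\phi$, the conditional expectation can be estimated by sampling deals consistent with $V$, using seed bits that $\phi$ does not read. Its limit is identified by testing against $V$-programs. The general case follows by approximation. Sampling likewise estimates polynomially many conditional expectations of programs with $o(1)$ total error.

Put $\mathcal B_t=\mathcal F(B_t)$ and $\mathcal F_{i,t}=\mathcal F(V_{i,t})$. Let $\mathcal F_{-i}$ be the $\sigma$-algebra of all piles other than player $i$'s private ones. Let $R_t$ be the deck with the cards of $B_t$ removed, and let $\Lambda_t$ be the set of large piles outside $B_t$. Given the seed and $B_t$, Section 3 applies to $R_t$. The stock supplies the hypothesis of Lemma 3.4.

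Let $H_{t,d}$ consist of the $B_t$-features whose values are harmonic tensors of order $d$ on $R_t$ and whose norms have square-integrable limits. It is a Hilbert space with inner product $\mathbb E\langle T,S\rangle$, taken in the limit space. Its elements with uniformly bounded norm are the *level-$t$ tensors*. Any element becomes one after division by $1+\|T\|$. By Lemma 3.3, counts on piles in $\Lambda_t$ are features, and they define bounded linear maps from $H_{t,d}$ to $L^2$.

A *module* is a closed subspace of $H_{t,d}$ that is invariant under slot permutations and under multiplication by bounded $\mathcal B_t$-measurable scalars. If $T$ is orthogonal to a module, then $\langle T,S\rangle=0$ almost surely for every $S$ in it. Projection onto a module therefore does not increase norms pointwise, and it preserves level-$t$ tensors. When several orders occur, we treat each order separately.

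A *level-$t$ polynomial* is a finite sum of counts of level-$t$ tensors on piles in $\Lambda_t$, with order zero allowed. These polynomials form an algebra. Indeed, by Lemmas 3.3 and 3.4, the tensors representing a product are bounded bilinear functions of the factors, and they are computable by linear algebra in polynomial time.

For $V\supseteq B_t$, let $\mathcal S_t(V)\subseteq\mathcal F(V)$ be generated by the level-$t$ polynomials in piles of $V$. It contains $\mathcal B_t$. Write $\mathcal S_t$ when $V$ contains all piles, and let $\mathcal S_0$ be trivial.

### 4.2 Gaussian counts and key cards

An element of $H_{t,d}$ with $d\ge1$ is *flat* if it is $o(1)$-flat in probability. The flat elements form a module.

A *key card* at level $t$ is a $B_t$-feature whose value is either a basis vector $e_c$ with $c\in R_t$, or zero, in which case the card is *absent*. Its *indicators* are $1[c\in a]$ for $a\in\Lambda_t$. Up to $\mathcal B_t$-measurable constants, they are the counts of $e_c^\circ$. Two key cards are *disjoint* if their inner product vanishes almost surely.

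Any finite family of key cards can be made pairwise disjoint by declaring each card absent on the event that it equals an earlier one. Given $\mathcal B_t$, this loses no information.

**Lemma 4.2.** *Let $V\supseteq B_t$.*

(a) *Given $\mathcal B_t$, the counts of flat tensors are jointly centered Gaussian, with covariances given by the limit of (2). The indicator vectors of pairwise disjoint key cards are independent of one another and of these counts.*

(b) *$\mathcal S_t(V)$ is generated by $\mathcal B_t$ together with the flat counts and key-card indicators on piles of $V$. Polynomials are dense in $L^2(\mathcal S_t(V))$.*

(c) *$\mathcal S_{t-1}\subseteq\mathcal S_t$.*

(d) *$\mathcal F(V)$ and $\mathcal S_t$ are independent given $\mathcal S_t(V)$.*

PROOF. (a) Apply (1), given the seed and $B_t$, to flat tensors and tensors $e_c^\circ$. By Lemma 3.2, a diagram is negligible unless each flat tensor $T$ has all its slots paired with slots of one other tensor. If that partner is $e_c^\circ$, the pairing produces the factor $T(c)=o(1)$. If the partner is flat, the same condition applies to it, so the two are completely paired.

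The moments therefore factor into Wick's formula for the flat counts and moments of the key-card counts. Finitely many distinct cards have asymptotically independent locations. By (F) these identities pass to the limit, where the moments determine the conditional law.

(b) We induct on the order $d$. For $d=1$, let $\mathsf D$ be the module generated by the tensors $e_c^\circ$. For $d\ge2$, let it be generated by the tensors $(S\otimes U)^\circ$, where $S,U$ are level-$t$ tensors of positive order. Counts of elements of $\mathsf D$ on piles of $V$ are measurable with respect to the stated generators. For $d\ge2$ this follows from Lemma 3.4 and induction. It remains to show that a level-$t$ tensor $T$ orthogonal to $\mathsf D$ is flat.

Take a harmonic program $T'$ that is eventually within $\eta$ of $T$ with probability at least $1-\eta$. If $d=1$, a program can select a card $c$ maximizing $|T'(c)|$. Since $T(c)=\langle T,e_c^\circ\rangle\to0$, all entries of $T$ are at most $2\eta+o(1)$ on that event.

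If $d\ge2$, fix a flattening. Its row and column spaces consist of harmonic tensors. By approximating its top singular vectors, a program can find harmonic $S,U$ of norm at most one such that $\langle T',S\otimes U\rangle$ is within $\eta$ of its operator norm. But $\langle T,S\otimes U\rangle=\langle T,(S\otimes U)^\circ\rangle\to0$. So this flattening of $T$ has norm at most $3\eta+o(1)$ on that event. Since $\eta$ is arbitrary, $T$ is flat.

The generators can be taken bounded, or conditionally Gaussian with bounded variance. They then have exponential moments, so polynomials in them are dense in $L^2$.

(c) Use the generators in (b) at level $t-1$. A key card either lies in the new public pile, which is a $\mathcal B_t$-event, or gives a key card at level $t$. For a flat tensor $T$, apply Lemma 3.5 with $b$ the new public pile. Its first estimate shows that the $T_J^\circ$ are features in $H_{t,|J|}$. Its last statement expresses the counts of $T$ through theirs.

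(d) Given the seed and $V$, label each card of $R_t$ by its pile in $V$, or by "other". The probability that $d$ distinct cards lie in prescribed piles depends only on their labels. So the conditional expectation of a harmonic count is a bounded combination of counts of the same tensor on these labels.

By harmonicity, "other" may be replaced by minus the sum of the remaining labels. Counts involving small piles vanish by (2). Thus $\mathbb E[q\mid\mathcal F(V)]$ is $\mathcal S_t(V)$-measurable for every polynomial $q$. Now use density. □

### 4.3 Counts carry all the dependence

**Lemma 4.3.** *For every player $i$ and round $s$, $\mathcal F_{i,s}$ is independent of $\mathcal S_r\vee\mathcal F_{-i}$ given $\mathcal S_s$.*

PROOF. Let $f$ be a bounded $V_{i,s}$-feature. Let $U$ be $V_{i,s}$ without its small private piles. Put
$$f'=\mathbb E[f\mid\mathcal F(U)],\qquad f_1=\mathbb E[f'\mid\mathcal S_s(U)],\qquad f_2=f'-f_1.$$
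Since $f_1$ is $\mathcal S_s$-measurable, it suffices to show that $f-f'$ and $f_2$ are orthogonal to $L^2(\mathcal S_r\vee\mathcal F_{-i})$.

STEP 1. Condition on the seed and $U$. Let $P$ be the union of the omitted small piles, and let $W$ be the union of $P$ and the stock. Average $f-f'$ over the ways of splitting $P$, and apply Lemma 3.6 with $d=0$. The function has mean zero and $|P|/|W\setminus P|\to0$. So the conditional expectation of $f-f'$, given the seed and all piles other than the omitted ones, tends to zero. This suffices for $f-f'$, because $\mathcal S_r\vee\mathcal F_{-i}$ is generated by features of those piles.

STEP 2. We show that $f_2^{\le d}\to0$ in $L^2$ for every $d$, where the projection is taken given the seed and $B_s$. For a tuple $\mathbf a$ of private piles in $U$, let $T_{\mathbf a}$ be the harmonic tensor representing the functional
$$S\mapsto\mathbb E[f_2S[\mathbf a]\mid\text{seed},B_s].$$
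By Lemma 3.3, it is bounded and depends continuously on $f_2\in L^2$. When $f_2$ is a program it can be estimated by sampling. Hence it is a level-$s$ tensor. Since $f_2$ is orthogonal to $\mathcal S_s(U)$,
$$\mathbb E\|T_{\mathbf a}\|^2=\mathbb E\,f_2T_{\mathbf a}[\mathbf a]\to0.$$
Lemma 3.4 now gives $f_2^{\le d}\to0$.

STEP 3. Fix a small $\theta>0$. Enlarge each private pile $a$ in $U$ to a set $W_a$ by adding $\lceil\theta N\rceil$ random cards from the stock, with the additions disjoint. Given the seed, the sets $W_a$ and all other piles, the original piles are independent uniform subsets of the $W_a$. Let $\Phi$ be the conditional expectation of $f_2$ given this information. By Lemma 3.6 and Step 2,
$$\limsup\|\Phi\|_2^2=O\big(1/(\theta(d+1))\big)\quad\text{for every }d.$$
Therefore $\Phi\to0$ in $L^2$.

Let $q$ be a level-$r$ polynomial, and let $g$ be a bounded $\mathcal F_{-i}$-feature. Form $q^\theta$ by replacing each of these piles $a$ by $W_a$ in the counts of $q$. Multilinearity and (2) give $\|q-q^\theta\|_2=O(\sqrt\theta)+o(1)$. Thus
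$$\mathbb E\,f_2qg=\mathbb E\,\Phi q^\theta g+O(\sqrt\theta)+o(1)=O(\sqrt\theta)+o(1).$$
Let $\theta\to0$. By Lemma 4.2(b), the products $qg$ span a dense subspace of $L^2(\mathcal S_r\vee\mathcal F_{-i})$. □

### 4.4 Closing one round

Let $\nu$ be the equal mixture of the standard Gaussian law and point masses at $0$ and $1$.

**Lemma 4.4.** *Let $y$ be a finite-valued $\mathcal S_t$-measurable variable, and let $\eta>0$. There is a finite vector $K$ with the properties below. Each coordinate has a support $\Lambda\subseteq\Lambda_t$ and is $\mathcal S_t(B_t\cup\Lambda)$-measurable. We write $K^V$ for the coordinates supported in $V$.*

(a) *Except with probability $\eta$, $y$ is a function of $K$, a finite-valued $\mathcal B_t$-variable $g$, and a finite-valued $\mathcal S_{t-1}$-variable $y'$.*

(b) *$\mathcal L(K\mid\mathcal S_{t-1}\vee\mathcal B_t)=\mathcal L(K\mid\mathcal B_t)$, and this law has a density with respect to a power of $\nu$.*

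(c) *For every $V\supseteq B_t$, $\ \mathcal L(K\mid\mathcal F(V)\vee\mathcal S_{t-1})=\mathcal L(K\mid\mathcal B_t,K^V)$.*

PROOF. Let $\mathsf Q$ be the module generated by the tensors $T_J^\circ$, $J\neq\emptyset$, obtained from flat level-$(t-1)$ tensors. Its elements are flat, and their counts are $\mathcal S_{t-1}\vee\mathcal B_t$-measurable, by Lemma 3.5. Call a flat tensor *new* if it is orthogonal to $\mathsf Q$. Call a key card *new* if it is disjoint from all level-$(t-1)$ key cards. For $t=1$, everything is new.

Every flat tensor is the sum of an element of $\mathsf Q$ and a new tensor. Every key card becomes new if we declare it absent on the event that it equals one of the countably many level-$(t-1)$ key cards computed by programs. On that event, its indicators are determined by $\mathcal S_{t-1}\vee\mathcal B_t$.

By Lemma 4.2(b), $\mathcal S_t$ is therefore generated by $\mathcal S_{t-1}\vee\mathcal B_t$ and the counts and indicators of new objects. Choose finitely many new flat tensors and pairwise disjoint new key cards that, together with $\mathcal S_{t-1}\vee\mathcal B_t$, determine $y$ up to probability $\eta/2$.

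The vector $K$ consists of all their indicators and counts, with one modification. Group the counts by the multiset of piles they involve, and order each group by a rule that treats the players symmetrically. Replace a count by zero on the $\mathcal B_t$-event that it is, conditionally, a linear combination of earlier counts in its group. The support of a coordinate is the set of piles it involves. Each original count is determined by $\mathcal B_t$ and the coordinates of its group, so (a) follows.

By Lemma 3.4, the conditional variance of a linear combination of counts is at least a constant times the sum of the conditional variances of its groups. Thus the retained counts have a nonsingular conditional covariance matrix. Lemma 4.2(a) now gives the density in (b).

Let $\mathsf M$ be the module generated by the chosen tensors. Let $\mathcal C$ be generated by $\mathcal B_t$, the counts of flat tensors orthogonal to $\mathsf M$, and the indicators of key cards disjoint from the chosen ones. We have three facts.

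1. $K$ is independent of $\mathcal C$ given $\mathcal B_t$, by Lemma 4.2(a) and (2).
2. $\mathcal S_{t-1}\subseteq\mathcal C$, because the chosen objects are new.
3. $\mathcal S_t(V)\subseteq\mathcal C\vee\sigma(K^V)$. To see this, split each flat tensor along $\mathsf M$, and split each key card according to which chosen card it equals.

The first two facts complete (b). Lemma 4.2(d), followed by facts 3 and 1, gives
$$\mathcal L(K\mid\mathcal F(V)\vee\mathcal C)=\mathcal L(K\mid\mathcal S_t(V)\vee\mathcal C)=\mathcal L(K\mid\mathcal C,K^V)=\mathcal L(K\mid\mathcal B_t,K^V).$$
Together with fact 2, this implies (c). □

### 4.5 Constructing the filter

Fix $\eta>0$. Constants in $O(\eta)$ now depend only on $n$ and $r$. We say that a random law is *captured* by certain variables if it is $O(\eta)$-close to a function of them. Each choice below is possible by martingale convergence, because the laws concerned lie in a separable $L^1$ space.

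STEP 1 (private features). Choose a finite-valued program $g_r$ on round-$r$ views, with value $g_{i,r}$ for player $i$, such that
$$\mathcal L\Big(\omega\ \Big|\ \mathcal S_r\vee\bigvee_i\mathcal F_{i,r}\Big)\ \text{ is captured by }\mathcal S_r\text{ and }(g_{i,r})_i.$$
For $s=r-1,\dots,1$, choose a finite-valued program $g_s$ on round-$s$ views such that, for every $i$,
$$\mathcal L\big((g_{i,t})_{t>s}\mid\mathcal F_{i,s}\vee\mathcal S_r\big)\ \text{ is captured by }\mathcal S_r\text{ and }g_{i,s}.$$
One program serves all players, since we may concatenate the programs that they need.

Choose a finite-valued $\mathcal S_r$-variable $y_r$ that can replace $\mathcal S_r$ as a capturing variable in these statements. Choose it also to capture $\mathcal L((g_{j,t})_{j\ne i,\,t\le r}\mid\mathcal S_r)$ for every $i$.

STEP 2 (counts and public features). For $t=r,\dots,1$, apply Lemma 4.4 to $y_t$, obtaining $K_t$, $g_{0,t}$ and $y_{t-1}$. Refine $g_{0,t}$ so that it captures $\mathcal L(K_t\mid\mathcal B_t)$. Then refine $y_{t-1}$ so that it captures $\mathcal L(g_{0,t}\mid\mathcal S_{t-1})$.

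The variable $y_0$ is constant. So, except with probability $r\eta$, every $y_t$ is a function of $(g_{0,u},K_u)_{u\le t}$.

Let $\Xi$ consist of $\omega$, all the $K_t$, and all the $g_{j,t}$ with $0\le j\le n$. The part *visible* to player $i$ in round $s$ is
$$\Xi^{i,s}=\big(g_{0,t},\,g_{i,t},\,K_t^{V_{i,s}}\big)_{t\le s}.$$
It is $\mathcal F_{i,s}$-measurable and grows with $s$.

STEP 3 (closure). We claim that $\Xi^{i,s}$ captures $\mathcal L(\Xi\mid\mathcal F_{i,s})$. Starting from $\Xi^{i,s}$, generate the other entries in the following order. In each line, the conditioning $\sigma$-algebra contains $\mathcal F_{i,s}$ and everything generated earlier.

1. For $t=1,\dots,s$, generate $K_t$ given $\mathcal F_{i,s}\vee\mathcal S_{t-1}$. By Lemma 4.4(c) and (T3), its law is captured by $g_{0,t}$ and $K_t^{V_{i,s}}$.
2. For $t=s+1,\dots,r$, first generate $g_{0,t}$ given $\mathcal F_{i,s}\vee\mathcal S_{t-1}$. By Lemma 4.3, its law is $\mathcal L(g_{0,t}\mid\mathcal S_{t-1})$, which $y_{t-1}$ captures. Then generate $K_t$ given $\mathcal F_{i,s}\vee\mathcal S_{t-1}\vee\mathcal B_t$. By Lemmas 4.3 and 4.4(b), its law is $\mathcal L(K_t\mid\mathcal B_t)$, which $g_{0,t}$ captures.
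3. Generate $(g_{i,t})_{t>s}$ given $\mathcal F_{i,s}\vee\mathcal S_r$. Its law is captured by $g_{i,s}$ and $y_r$.
4. Generate the other players' features given $\mathcal F_{i,r}\vee\mathcal S_r$. By Lemma 4.3, their law depends only on $\mathcal S_r$, and $y_r$ captures it.
5. Generate $\omega$ given $\mathcal S_r\vee\bigvee_j\mathcal F_{j,r}$. Its law is captured by $y_r$ and $(g_{j,r})_j$.

Every law is thus captured by $\Xi^{i,s}$ and earlier entries. Facts (T1) and (T2) prove the claim.

STEP 4 (rounding). By Lemma 4.4(b), $\Xi$ has a density with respect to a product measure. The factors are $\nu$ on the coordinates of the $K_t$ and uniform measures on the others. Choose a finite partition of $\mathbb R$ so fine that this density is within $\eta$, in $L^1$, of a density constant on product cells. Let $\bar\Xi$ record the cells of the coordinates of the $K_t$ and the values of the other entries.

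Under the approximating law, $\bar\Xi$ is independent of $\Xi^{i,s}$ given $\bar\Xi^{i,s}$. By (T3), under the true law $\bar\Xi^{i,s}$ captures $\mathcal L(\bar\Xi\mid\Xi^{i,s})$. By Step 3 and (T1), it also captures $\mathcal L(\bar\Xi\mid\mathcal F_{i,s})$.

STEP 5 (return to finite decks). Choose a filter program whose buckets for player 1 agree with $\bar\Xi^{1,1},\dots,\bar\Xi^{1,r}$ except with limiting probability $\eta$. Exchanging two players' piles preserves the joint law of the seed and the deal. It fixes all tensors and key cards and exchanges the visible coordinates. The same program is therefore equally accurate for every player.

Except with probability $n\eta$, its vector $A$ is a function of $\bar\Xi$ and $A_{i,s}=\bar\Xi^{i,s}$ for all $i,s$. So $A_{i,s}$ captures $\mathcal L(A\mid\mathcal F_{i,s})$. By (F), the same holds on all sufficiently late deal structures in the subsequence, with conditioning on the seed and $V_{i,s}$.

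Apply (T1) for each value of the seed. The expected defect is $O(\eta)$, which is below $\epsilon$ for small $\eta$. This contradiction proves Theorem 4.1. □

## 5. AN ALGORITHM FOR ABSTRACTION AND EQUILIBRIUM FINDING

The defect of a filter with boundedly many buckets can be estimated by sampling. Sample views, and estimate $\mathcal L(A\mid V_{i,t})$ by completing each view to random deals. Estimate $\mathcal L(A\mid A_{i,t})$ from the empirical law of $A$. The number of samples depends on $n,r,\Omega$, the number of buckets, the accuracy and the confidence, but not on $N$.

ALGORITHM 1. For $j=1,2,\dots$:

1. Give each of the first $j$ filter programs a fresh seed.
2. Estimate the defect of each resulting filter to within $\epsilon/8$, with failure probability at most $2^{-j}/(100j)$.
3. If some estimate is at most $3\epsilon/8$, output that filter and stop.

**Theorem 5.1.** *Fix $n,r,\Omega$ and $\delta,\epsilon>0$. There is a number $M$ such that every deal structure with these parameters and a stock of at least $\delta N$ cards has an $\epsilon$-lossless filter with at most $M$ buckets. With probability at least $0.9$, Algorithm 1 finds such a filter in time polynomial in $N$. The filter can be evaluated in polynomial time.*

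PROOF. All estimates are accurate with probability at least $0.99$. In that case any output has defect at most $\epsilon/2$, and it is $\epsilon$-lossless by Proposition 2.3.

By Theorem 4.1 there is a number $j_0$, depending only on the fixed parameters, such that one of the first $j_0$ programs has expected defect at most $\epsilon/8$. With probability at least $1/2$, a fresh seed gives it defect at most $\epsilon/4$. Hence the algorithm stops with a correct output by stage $j_0+6$ with probability at least $0.9$. Only the first $j_0+6$ programs have then been used. Their declared ranges and time bounds give $M$ and the polynomial. □

**Corollary 5.2.** *Fix $n,r,\delta,\epsilon$ and the extensive form of the betting. Let payoffs in $[0,1]$ depend arbitrarily on the deal and be given by an oracle. If the stock has at least $\delta N$ cards, an $\epsilon$-equilibrium can be found with probability at least $0.8$ in time polynomial in $N$. For two-player zero-sum games with a fixed outcome set, the betting rules may be part of the input, and the time is also polynomial in their size.*

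PROOF. Round payoffs to multiples of $\epsilon'=\epsilon/6$, and let $\omega$ be the rounded payoff table. Its range has bounded size. Find an $\epsilon'$-lossless filter, and estimate the law of $A$ to within $\epsilon'$.

The estimated filtered game has size independent of $N$. Find an $\epsilon'$-equilibrium of it by searching a grid of strategies. Estimation adds at most $2\epsilon'$ to the error, the filter adds $\epsilon'$, and rounding adds $2\epsilon'$.

In the zero-sum case, keep the given outcome function and solve the estimated game by the sequence-form linear program [Koller et al. 1996]. □

## 6. NECESSITY OF UNDEALT CARDS

If every card is dealt, the players' point counts have a fixed sum, and the rounding in Section 4.5 fails. We show that no other choice of buckets avoids the problem.

**Theorem 6.1.** *There are $\epsilon_0,c>0$, a finite outcome set, and fixed three-player betting rules with the following property. For every $N$ divisible by six, there is a one-round deal structure with three hands of $N/3$ cards for which the following holds. If every equilibrium of the filtered game is an $\epsilon_0$-equilibrium of the original game, then the filter has at least $c\sqrt N$ buckets.*

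PROOF. By decreasing $c$, we may assume that $N$ is large. Call the hands $X,Y,Z$. For a vector $v\in\mathbb R^N$ with sum zero, put
$$v(X)=\sum_{x\in X}v_x,\qquad\chi_v(X)=e^{\mathrm iv(X)}.$$
Then $\chi_v(X)\chi_v(Y)\chi_v(Z)=1$. Let $v_0$ equal $1/\sqrt N$ on half of the cards, called red, and $-1/\sqrt N$ on the others, called black. For a complex function $h$ of a hand, let $\operatorname{dist}(h)$ be its $L^2$ distance from the functions of the bucket.

STEP 1 (the game). The outcome $\omega$ is $v_0(X)$, truncated and rounded to a fixed fine grid. Player 1 names points $w,w'$ in a fixed fine net of the unit disc. Players 2 and 3 then name points $y,z$ in the net. They receive zero, and player 1 receives
$$1-\tfrac18\big(|w-e^{\mathrm i\omega}|^2+|w'-yz|^2\big).$$
Adding a large multiple of $\omega$ and rescaling would make this a game with ordered signals, with only a constant change in $\epsilon_0$.

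Let $\alpha$ be any function of the bucket with $|\alpha|\le1$. Suppose players 2 and 3 name the net points nearest $\alpha(Y)$ and $\alpha(Z)$, and player 1 best responds in the filtered game. This is an equilibrium of that game. By using her full hand, player 1 gains at least
$$\tfrac18\big(\operatorname{dist}(e^{\mathrm i\omega})^2+\operatorname{dist}(\mathbb E[yz\mid X])^2\big),$$
less an error due to the net. The variance of $v_0(X)$ is bounded. So, for any prescribed $\zeta>0$, we can choose the grid, the net and $\epsilon_0$, independently of $N$, so that the hypothesis of the theorem implies
$$\operatorname{dist}(\chi_{v_0})\le\zeta,\qquad\operatorname{dist}\big(\mathbb E[\alpha(Y)\alpha(Z)\mid X]\big)\le\zeta\quad\text{for all such }\alpha.\tag{3}$$

STEP 2 (approximations improve themselves). We claim that there is an absolute constant $\eta\in(0,1/16]$ with this property. If $\rho=\operatorname{dist}(\chi_v)\le2\eta$, then some zero-sum vector $\ell$ satisfies
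$$\|\ell\|\le3\rho,\qquad\operatorname{dist}(\chi_{v+\ell})\le\zeta+0.6\rho.\tag{4}$$

Let $Qh(X)=\mathbb E[h(Y)\mid X]$. This is the normalized adjacency operator of a Kneser graph. On functions of pure degree $j$, its eigenvalue is
$$(-1)^j\prod_{l<j}\frac{N/3-l}{2N/3-l}$$
[Lovász 1979]. This equals $-1/2$ for $j=1$ and has modulus at most $2^{-j}$.

Take $\alpha=\mathbb E[\chi_v\mid F]$ and write $\alpha=\chi_v(1+u)$. Then $\|u\|_2=\rho$, $\mathbb Eu=-\rho^2$ and $|1+u|\le1$. Write $u=-\psi+\mathrm if$ with $\psi,f$ real. It follows that
$$|u|^2\le2\psi,\qquad\|\psi\|_1=\rho^2,\qquad\|\psi\|_2\le\rho,\qquad\mathbb Ef=0.$$
Since $|\mathbb E[u(Y)u(Z)\mid X]|\le Q|u|^2$,
$$\overline{\mathbb E[\alpha(Y)\alpha(Z)\mid X]}=\chi_v\,(1-2\mathrm iQf+e),\qquad|e|\le4Q\psi.\tag{5}$$

By Lemmas 3.3 and 3.4, polynomials of degree at most seven satisfy $\|q\|_4=O(\|q\|_2)$. Duality and interpolation give $\|\psi^{\le7}\|_2=O(\|\psi\|_{4/3})=O(\rho^{3/2})$. Hence $\|e\|_2\le\rho/64+O(\rho^{3/2})$.

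The degree-one part of $f$ is $\ell(X)$ for a zero-sum vector $\ell$. Since $\mathbb E\ell(X)^2\ge\frac29\|\ell\|^2$, we have $\|\ell\|\le3\rho$. The eigenvalues give $\|{-2Qf}-\ell(X)\|_2\le\rho/2$. The fourth-moment bound gives $\|1+\mathrm i\ell(X)-e^{\mathrm i\ell(X)}\|_2=O(\rho^2)$.

So the function in (5) is within $\rho/2+\rho/64+O(\rho^{3/2})$ of $\chi_{v+\ell}$. For small $\eta$ this is at most $0.6\rho$, and (3) proves (4).

STEP 3 (many well-approximated functions). Take $\zeta=\eta/10$ and $v_1=v_0$. If $\operatorname{dist}(\chi_{v_k})\le\eta$, multiplying the two conditional expectations gives $\operatorname{dist}(\chi_{v_k+v_0})\le1.1\eta$. By (4), we can define
$$v_{k+1}=v_k+v_0+\ell_k,\qquad\|\ell_k\|\le\tfrac14,\qquad\operatorname{dist}(\chi_{v_{k+1}})\le\eta.$$

STEP 4 (they are nearly orthogonal). Suppose $1\le j=k-l\le\sqrt N$. Then $v_k-v_l=jv_0+v'$ with $\|v'\|\le j/4$. At most $N/4$ cards have $|v'_x|>j/(2\sqrt N)$.

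Match the red cards with the black cards. In at least $N/4$ pairs, called good, the two values of $v_k-v_l$ differ by an amount between $j/\sqrt N$ and $3j/\sqrt N$.

Each pair has exactly one card in $X$ with probability at least $4/9$, and different pairs have covariance $O(1/N)$. By Chebyshev's inequality, at least $N/10$ good pairs are split in this way, except with probability $O(1/N)$.

Condition on the number of cards of $X$ in every pair. The choices within split pairs are independent and fair. Each good split pair contributes a factor of modulus at most $\cos(j/(2\sqrt N))\le e^{-j^2/(8N)}$ to the expectation of $\chi_{v_k-v_l}$. Therefore
$$|\langle\chi_{v_k},\chi_{v_l}\rangle|\le e^{-j^2/80}+O(1/N).$$

The Gram matrix of the functions $\chi_{v_k}$, $1\le k\le\sqrt N$, thus has operator norm at most an absolute constant $C$. If the filter has $M$ buckets, the squared norms of their projections onto the functions of the bucket sum to at most $CM$. Each is at least $1-\eta^2$. Hence $M\ge(1-\eta^2)\lfloor\sqrt N\rfloor/C$. □

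The order $\sqrt N$ is exact for this example. Revealing the number of red cards in a hand has defect zero. Truncating that number at a constant number of standard deviations leaves $O(\sqrt N)$ buckets and an arbitrarily small defect.

## 7. RELATED RESEARCH

Our model and the notion of a filter come from Gilpin and Sandholm [2007]. Kroer and Sandholm [2014; 2018] bound the equilibrium error of a given abstraction in terms of its payoff and probability errors. Recent work studies the resolution of existing bucketing methods [Fu et al. 2025] and proposes new ones [Li and Huang 2026]. We know of no earlier bound on the number of buckets that is uniform in the size of the hands.

Gensbittel et al. [2022] show that approximately conditionally independent extra signals have little value in one-shot zero-sum games. Proposition 2.3 is a sequential, multi-player version of that observation. Their counterexample shows that Theorem 5.1 cannot hold for arbitrary priors. On the computational side, approximate Bayesian equilibrium with an arbitrary prior is PPAD-hard even for two players and constantly many actions [Rubinstein 2018]. That result requires approximate optimality for every type, which is stronger than our *ex ante* guarantee.

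The closest technical precedent is work on non-interactive simulation [Ghazi et al. 2016; De et al. 2018]. It reproduces the joint output law of two functions of many correlated samples by functions of boundedly many samples. An abstraction needs more: the buckets must be functions of the actual hand, and they must predict one another as well as the full hands do, in every round.

Several of our tools adapt known ideas. The decomposition into flat Gaussian pieces in Lemma 4.2 follows the eigenregular decomposition of De and Servedio [2014], which is related to the fourth moment theorem [Nualart and Peccati 2005]. Harmonic representations on slices are developed by Filmus and Mossel [2019]. Braverman et al. [2021] prove invariance and high-degree decay on multislices, and Lemma 3.6 is an estimate of that kind. Proving regularity statements in a limit space follows Elek and Szegedy [2012].

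## 8. CONCLUSIONS AND DISCUSSION

For a fixed accuracy and fixed numbers of players, rounds and outcomes, a uniformly shuffled deck with a constant undealt fraction admits an abstraction of bounded size. The abstraction works for all betting rules and can be found in randomized polynomial time. It records the locations of a few key cards, a few rounded polynomial counts, and finitely many further features of the player's view. With three players and no undealt cards, bounded abstractions can fail to exist.

The positive result is asymptotic. Its proof gives no numerical bound on the number of buckets or on the exponent, so it makes no practical claim about a 52-card deck. Explicit bounds are the most immediate open problem. We also do not know whether the theorem holds for two players when the stock is a vanishing fraction of the deck, or how far it extends to nonuniform draws.
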